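\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Beyond Orthogonal Designs: The Limits of False Discovery Proportion Control by SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepdown SLOPE and its grouped version come with a guarantee on the false discovery proportion (FDP) when the design is exactly orthogonal. We determine how far this assumption can be relaxed, for Gaussian noise of known variance and regularization sequences that may depend on the design but not on the response. Let $m$ be the number of groups, let $\gamma$ be the FDP tolerance, and put $c_\gamma=(1-\sqrt{1-\gamma})/(1+\sqrt{1-\gamma})$. Suppose the Gram matrix is within $\delta$ of the identity in operator norm. If $\delta^2(1+\frac14\log m)<c_\gamma$, then Group SLOPE with equal group weights and an explicit sequence, which has a power-law component, satisfies $\Prob(\FDP>\gamma)\le\alpha$ for every coefficient vector. The constant is sharp: if $\frac14\delta^2\log m\to a>c_\gamma$, a single design with singleton groups defeats every sequence. The minimax false discovery rate of SLOPE over these designs therefore tends to $4a/(1+a)^2$ for $a\le1$ and to one for $a>1$. In contrast, the stepdown sequence can fail already at $\delta=(\log m)^3/\sqrt m$. We also study control over all $s$-sparse vectors, conditionally on an i.i.d.\ Gaussian design with $n$ rows. For fixed $\gamma$, $s\le m^\theta$ with $\theta<1$, and $n/\log m\to\infty$, the necessary and sufficient sample size for the best SLOPE sequence has order $s\log m\,\sqrt{\log s}$.
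\end{abstract}

\section{Introduction}

A variable selection method is easier to trust when only a small fraction of its selections can be wrong. Sorted L-One Penalized Estimation (SLOPE) \cite{slope} and Group SLOPE \cite{gslope} pursue this goal through convex optimization, and control the false discovery rate (FDR) under orthogonal designs. Liang et al.\ \cite{liang} and Zhang et al.\ \cite{source} replace the Benjamini--Hochberg (BH) weights by the stepdown critical values of Lehmann and Romano \cite{lr}. For their F-SLOPE and gF-SLOPE they state the exceedance bound
\begin{equation}\label{eq:goal}
\sup_\beta\ \Prob_\beta(\FDP>\gamma)\le\alpha ,
\end{equation}
again under orthogonality. For other designs they adjust the sequence by a Gaussian heuristic or by Monte Carlo.

This leaves open whether any adjustment can preserve \eqref{eq:goal} away from orthogonality. We answer the question in two settings. Throughout, the noise is Gaussian with known variance, and the sequence may depend on the design but not on the response. As in \eqref{eq:goal}, the design is held fixed and the guarantee must cover every coefficient vector in the class, however weak its entries. Table~\ref{tab} summarizes the results.

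\begin{table}[t]
\centering\small
\caption{Uniform FDP control at a fixed tolerance $\gamma$. Here $L=\log m$ and $\varepsilon>0$ is fixed. Negative entries are asymptotic. Those in the last column assume $s\le m^\theta$ with $\theta<1$, and $n/L\to\infty$.}\label{tab}
\begin{tabular}{l|ll}
\hline
Sequence & All designs with $\|X^TX-I\|\le\delta$ & Gaussian design, $s$-sparse $\beta$\\ \hline
F-SLOPE, as in \cite{source} & control stated for $\delta=0$ & heuristic correction\\
F-SLOPE and BH (Section 5) & fails at $\delta=L^3/\sqrt m$ & fails if $sL\ll n\ll s^2L$\\
Power-law (Theorems \ref{th:up}, \ref{th:gup}) & controls if $\delta^2<4c_\gamma/(L+4)$ & controls if $n\ge CsL\sqrt{\log s}$\\
Any (Theorems \ref{th:low}, \ref{th:glow}) & fails if $\delta^2\ge(4c_\gamma+\varepsilon)/L$ & fails if $n\le csL\sqrt{\log s}$\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.
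\begin{itemize}
\item \emph{Finite-sample control without orthogonality.} We add a multiple of $\sqrt i-\sqrt{i-1}$ to a sequence of stepdown type. Group SLOPE with equal group weights then satisfies \eqref{eq:goal} on every design with $\|X^TX-I\|^2(1+\frac14\log m)<c_\gamma$.

\item \emph{A matching lower bound.} Beyond this radius, by any fixed factor and as $m\to\infty$, one design defeats all sequences, even with singleton groups. This determines the limiting minimax FDR of SLOPE over nearly orthogonal designs.

\item \emph{The sample complexity under Gaussian designs.} For fixed $\gamma$, $s\le m^\theta$ and $n/\log m\to\infty$, control over all $s$-sparse vectors needs order $s\log m\sqrt{\log s}$ observations. A power-law sequence attains this order.
\end{itemize}

The mechanism is the same in both settings. Many weak signals, none of them selected, can jointly push a few null variables into the model. They raise the numerator of the FDP without raising its denominator. To resist them, the sequence must be large on every geometric range of ranks. Large weights, however, cause shrinkage bias, which itself pushes null variables into the model. The logarithms in our thresholds count the geometric ranges.

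\section{Related Work}

\textbf{Error control by SLOPE.}
The finite-sample results of \cite{slope,gslope,liang,source} require orthogonality between variables or groups. Hejn\'y et al.\ \cite{hejny} obtain asymptotic FDR control in fixed dimension for asymptotically orthogonal designs. Kos and Bogdan \cite{kos} show that inflated BH weights have vanishing FDR under a Gaussian design, provided $s^2\log m/n\to0$ and the nonzero coefficients are large enough. Theorem~\ref{th:gup} uses different weights. It replaces $s^2$ by $s\sqrt{\log s}$, needs no condition on the size of the signal, and holds for all sparse vectors on a single draw of the design.

\textbf{Limits of penalized selection.}
That shrinkage bias acts as extra noise is known from \cite{slope,sbc}. Su et al.\ \cite{sbc} and Bu et al.\ \cite{bu} derive trade-offs between power and FDP for the Lasso and for SLOPE, and \cite{bu} shows that SLOPE can outperform the Lasso. Those results concern linear sparsity and coefficients drawn independently of the design. For fixed designs, sparse eigenvalue conditions bound the number of false Lasso selections by a multiple of $s$ \cite{zh,ftz}. This does not bound the FDP, because far fewer than $s$ signals may be selected.

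\textbf{Borrowed ideas.}
The weights $\sqrt i-\sqrt{i-1}$ were proposed for feature clustering by Nomura \cite{nomura}. He proved that they minimize the ratio of circumradius to inradius of the SLOPE ball, and that this ratio is $O(\sqrt{\log m})$. To our knowledge, their role in error control is new. The index $\lfloor\gamma i\rfloor+1$ comes from \cite{lr}. We also use the primal--dual witness method \cite{wain}, sorted block decompositions \cite{crt}, a reduction to small submodels in the spirit of \cite{zh}, and a weak form of Gluskin's estimate for random polytopes \cite{gluskin}. Choosing signals that are jointly correlated with one null column is a familiar source of quadratic barriers in sparse recovery; see, for example, \cite{rauhut}.

\section{Preliminaries}

\subsection{Problem Formulation}

After rescaling, $y=X\beta+\epsilon$ with $\epsilon\sim N(0,I_n)$. The columns of $X$ form $m\ge3$ groups, each of size at most $\ell$. For a vector $b$, let $|b_j|$ be the Euclidean norm of its $j$th block, and let $|b|_{(1)}\ge\dots\ge|b|_{(m)}$ be these norms in order. A \emph{sequence} is any $\lambda_1\ge\dots\ge\lambda_m\ge0$, and a \emph{solution} is any minimizer of
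\begin{equation}\label{eq:slope}
\tfrac12\|y-Xb\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^m\lambda_i|b|_{(i)} .
\end{equation}
For $\ell=1$ this is SLOPE. When each group has orthonormal columns, it is the standard form of Group SLOPE in \cite{gslope,source} with equal group weights.

For a solution $b$, put $\hat S=\{j:b_j\ne0\}$ and $R=|\hat S|$. Let $V$ be the number of $j\in\hat S$ with $\beta_j=0$. Then $\FDP=V/\max\{R,1\}$ and $\FDR=\mathbb E(\FDP)$. We write
\[
L=\log m,\quad G=X^TX=I+\Delta,\quad z=X^T\epsilon,\quad h=\beta-b,\quad \Lambda_v=\lambda_1+\dots+\lambda_v .
\]
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We also put $p(t)=\Prob(|\epsilon_1|>t)$.

\subsection{Optimality Conditions}

Define
\begin{equation}\label{eq:gw}
g=X^T(y-Xb)=z+Gh,\qquad w=b+g=\beta+z+\Delta h .
\end{equation}
The next lemma is standard (compare \cite{slope,kos}).

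\begin{lemma}\label{lem:kkt}
A vector $b$ is a solution if and only if $\ip gb=J_\lambda(b)$ and $\sum_{j\in E}|g_j|\le\Lambda_{|E|}$ for every set $E$ of groups. In that case:
\begin{itemize}
\item[(a)] $g_j=|g_j|\,b_j/|b_j|$ for $j\in\hat S$, and $\sum_{j\in E}|g_j|=\Lambda_{|E|}$ for every level set $E=\{j:|b_j|>t\}$ with $t\ge0$;
\item[(b)] $\sum_{j\in E}|g_j|\ge\Lambda_R-\Lambda_{R-|E|}$ for every $E\subset\hat S$;
\item[(c)] $|w_j|=|b_j|+|g_j|>\lambda_R$ for $j\in\hat S$, and $|w_j|=|g_j|\le\lambda_{R+1}$ for $j\notin\hat S$;
\item[(d)] $\|g\|\le\|\lambda\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $J_\lambda$ is sublinear, $g\in\partial J_\lambda(b)$ means that $\ip gx\le J_\lambda(x)$ for all $x$, with equality at $b$. Testing on vectors with unit blocks gives the bounds on partial sums. Conversely, those bounds give
\[
\ip gx\le\sum_j|g_j||x_j|=\int_0^\infty\sum_{j:|x_j|>t}|g_j|\,dt\le J_\lambda(x).
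\]
Equality at $x=b$ yields (a). In particular $\sum_{j\in\hat S}|g_j|=\Lambda_R$. Comparing this with the bounds for $\hat S\setminus E$ and for $\hat S\cup\{j\}$ yields (b) and (c). Part (d) holds because $(|g_j|)_j$ is weakly majorized by $\lambda$.
\end{proof}

\subsection{Power-Law Weights}

Put
\[
\nu_i=\sqrt i-\sqrt{i-1},\qquad c_\gamma=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}} .
\]
The function $c_\gamma$ increases from $0$ to $1$ on $[0,1]$. Direct calculation gives
\begin{equation}\label{eq:block}
\sum_{i=R-V+1}^R\nu_i=\sqrt R-\sqrt{R-V}=\sqrt{c_{V/R}\,V}\qquad(1\le V\le R).
\end{equation}
Moreover $\nu_i\ge1/(2\sqrt i)$, and $\nu_i^2\le\int_{i-1}^i dx/(4x)$ for $i\ge2$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:nu}
\tfrac14\log M\le\sum_{i=1}^M\nu_i^2\le1+\tfrac14\log M .
\end{equation}

\section{Methodology}

For each of the two settings, we construct a sequence and then prove the corresponding lower bound.

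\subsection{Nearly Orthogonal Design}

\begin{theorem}\label{th:up}
Let $\alpha,\gamma\in(0,1)$, and let $\delta\ge0$ satisfy $\rho:=\delta\sqrt{(1+L/4)/c_\gamma}<1$. Define
\[
t_v=2\sqrt{(1+\delta)\log\frac{2^{\ell/2}m}{\alpha v}},\qquad
\mu_i=t_{\lfloor\gamma i\rfloor+1},\qquad
B=\frac{\delta\|\mu\|}{(1-\rho)\sqrt{c_\gamma}},\qquad
\lambda_i=\mu_i+B\nu_i .
\]
Then $\|\lambda\|\le\|\mu\|/(1-\rho)$. For every design with $\|G-I\|\le\delta$ and every $\beta$, the solution of \eqref{eq:slope} satisfies $\Prob(\FDP>\gamma)\le\alpha$.
\end{theorem}

\begin{proof}
By \eqref{eq:nu}, $\|\lambda\|\le\|\mu\|+B\sqrt{1+L/4}=\|\mu\|/(1-\rho)$. Hence
\begin{equation}\label{eq:budget}
\delta\|\lambda\|\le B\sqrt{c_\gamma}.
\end{equation}
Note that $\delta<1$, and let $P=(1-\delta^2)G^{-1}$. Its eigenvalues lie in $[1-\delta,1+\delta]$. The centered Gaussian vector $\xi=Pz$ has covariance $(1-\delta^2)P\preceq(1+\delta)I$. With $\psi(x)=\exp\{x^2/(4+4\delta)\}$, it follows that $\mathbb E\psi(|\xi_j|)\le2^{\ell/2}$.

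By Markov's inequality, $\sum_j\psi(|\xi_j|)\le2^{\ell/2}m/\alpha$ with probability at least $1-\alpha$. On this event, Jensen's inequality gives
\begin{equation}\label{eq:noise}
\sum_{j\in E}|\xi_j|\le|E|\,t_{|E|}\qquad\text{for every nonempty }E .
\end{equation}

Suppose that \eqref{eq:noise} holds and $V>\gamma R$. Let $u_j=b_j/|b_j|$ on the falsely selected groups and $u_j=0$ elsewhere. Then $\|u\|=\sqrt V$ and $\ip uh<0$. Since $Pg=\xi+(1-\delta^2)h$, we obtain $\ip u{Pg}<Vt_V$. On the other hand, Lemma~\ref{lem:kkt}, \eqref{eq:block} and \eqref{eq:budget} give
\[
\ip u{Pg}\ge\ip ug-\delta\sqrt V\|g\|\ge V\mu_R+B\sqrt{c_\gamma V}-\delta\sqrt V\|\lambda\|\ge V\mu_R .
\]
But $V\ge\lfloor\gamma R\rfloor+1$, so $\mu_R\ge t_V$. This is a contradiction.
\end{proof}

\begin{remark}
For $\gamma=0.1$ and $m=1000$, the theorem covers every $\delta\le0.098$. For fixed $\alpha,\gamma,\ell,\rho$ we have $\|\lambda\|^2=O(m)$. Since $\|h\|\le(\|\lambda\|+\|z\|)/(1-\delta)$, the squared error is $O(m)$ in expectation, the order of least squares. The noise term $\mu$ is not optimized, and at $\delta=0$ it does not reduce to the F-SLOPE sequence.
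\end{remark}

The next theorem shows that the radius in Theorem~\ref{th:up} cannot be enlarged by any constant factor.

\begin{theorem}\label{th:low}
Fix $\gamma\in(0,1)$ and $a>c_\gamma$, and let $\ell=1$. For all large $m$ there is an $m\times m$ design with unit-norm columns and $\|G-I\|=\delta:=\sqrt{4a/L}$ such that
\[
\inf_\lambda\ \sup_\beta\ \Prob_\beta(\FDP>\gamma)\longrightarrow1\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $\lambda$.

\emph{Step 0: the design.}
Choose $\gamma'\in(\gamma,1)$ with $c_{\gamma'}<a$, and put $r=1/(1-\gamma')$. Then fix a positive integer $q$ and $\eta>0$ such that
\begin{equation}\label{eq:eta}
r^{1/(2q)}\sqrt{c_{\gamma'}/a}<1-3\eta .
\end{equation}
Put $N=\lfloor m/L^9\rfloor$ and $M=\lfloor m/L^{10}\rfloor$.

The matrix $G$ is block diagonal, and $X=G^{1/2}$. Each nontrivial block has the form $I+\delta(ef^T+fe^T)$, where $e$ and $f$ are nonnegative unit vectors with disjoint supports. Such a block has unit diagonal and lies at distance $\delta$ from $I$. We use the following blocks.
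\begin{itemize}
\item One \emph{flat block}, on coordinates $D_0\cup F_0$ with $|D_0|=\lfloor m/L\rfloor$ and $|F_0|=\lfloor m/L^8\rfloor$. Here $e$ is constant on its support $D_0$, and $f$ is constant on its support $F_0$.
\item One \emph{power-law block} for each integer $k$ such that $x_k:=r^{k/q}\in[L,M/r]$. Its coordinates are labelled $1,\dots,M$. Let $F_k=\{i:x_k<i\le rx_k\}$. Here $f$ is constant on its support $F_k$, and $e_i$ is proportional to $\nu_i$ for $i\notin F_k$.
\end{itemize}
There are $(1+o(1))qL/\log r$ power-law blocks, so all blocks together use $o(m)$ coordinates. On the remaining coordinates $G$ is the identity. We reserve $N$ of them and call the set of the others $O$. Thus $|O|\ge m/2$.

With probability tending to one, the noise satisfies:
\begin{itemize}
\item[(i)] $\|z\|_\infty\le2\sqrt L$ and $\|z_{D_0\cup F_0}\|\le2\sqrt{|D_0|}$;
\item[(ii)] $|z_j-\epsilon_j|\le\delta$ for all $j\in D_0$;
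\item[(iii)] $\big|\#\{j\in E:|\epsilon_j|>t\}-|E|p(t)\big|\le m^{2/3}$ for all $t$ and for $E\in\{D_0,O\}$.
\end{itemize}
Item (i) follows from Gaussian tail bounds, and (iii) from the Dvoretzky--Kiefer--Wolfowitz inequality. For (ii), note that $|z_j-\epsilon_j|\le\delta|D_0|^{-1/2}\|\Pi\epsilon\|$, where $\Pi$ is the projection onto the plane spanned by $e$ and $f$. For each $\lambda$ we now exhibit a nonrandom $\beta$ such that $\FDP>\gamma$ whenever (i)--(iii) hold.

\emph{Step 1: sequences with $\lambda_N\le L^2$.}
Let $\beta_j=\lambda_1+L$ on the $N$ reserved coordinates, $\beta_j=\delta$ on $D_0$, and $\beta_j=0$ elsewhere. The reserved coordinates have $|w_j|>\lambda_1$, so they are selected. Hence $t:=\lambda_R\le L^2$. By Lemma~\ref{lem:kkt}(c), coordinate $j$ is selected exactly when $|w_j|>t$.

On $E=D_0\cup F_0$ we have $0\le\ip{g_E}{b_E}=\ip{z_E+G_{EE}(\beta_E-b_E)}{b_E}$. Together with (i), this gives $\|b_E\|\le3\sqrt{|D_0|}$. For $j\in D_0$ we have $w_j=\delta+z_j-\delta e_j\ip fb$. Therefore
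\begin{equation}\label{eq:flat}
|w_j-\epsilon_j|\le5\delta\quad\text{and}\quad|b_j|\le|w_j|\le3\sqrt L\qquad(j\in D_0).
\end{equation}
For $j\in O$ we have $w_j=\epsilon_j$.

Let $N_0$ be the number of selected coordinates in $D_0$. If $t>3\sqrt L$, then $N_0=0$. Otherwise $\delta t=O(1)$, so $p(t-5\delta)=O(p(t))$. Applying (iii) to $D_0$ and to $O$, we get $N_0=O(V/L+m^{2/3})$ in either case.

Suppose that $\FDP\le\gamma$. Then $V\le\gamma(N+N_0)/(1-\gamma)$. For large $m$ this forces $N_0\le N$ and $R\le2N/(1-\gamma)$. By \eqref{eq:flat},
\[
\ip eh\ge\delta\sqrt{|D_0|}-3N\sqrt{L/|D_0|}=(1-o(1))\,\delta\sqrt{|D_0|}.
\]
Every $j\in F_0$ then has $w_j=z_j+\delta\ip eh/\sqrt{|F_0|}\ge(4a-o(1))L^{5/2}>t$. Thus $R\ge|F_0|\sim LN$, a contradiction.

\emph{Step 2: every sequence has a weak range of ranks.}
From now on $\lambda_N>L^2$. In the expressions $\ip\nu\lambda$ and $\|\nu\|$, both vectors are truncated to their first $M$ entries. Define
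\[
B_*=\min_k|F_k|^{-1/2}\sum_{i\in F_k}\lambda_i,\qquad
Q=\frac{\delta\ip\nu\lambda}{\|\nu\|}=(4\sqrt a+o(1))\frac{\ip\nu\lambda}L ,
\]
where the last equality uses \eqref{eq:nu}. An index $i$ belongs to $F_k$ only if $i/r\le x_k<i$. Summing a geometric series and using $1-e^{-x}\ge xe^{-x}$, we find
\[
\sum_{k:\,i\in F_k}x_k^{-1/2}\le\frac{\sqrt r-1}{\sqrt i\,(1-r^{-1/(2q)})}\le\frac{4q(\sqrt r-1)r^{1/(2q)}}{\log r}\,\nu_i .
\]
Multiply by $\lambda_i$ and sum over $i\le M$. Since $|F_k|/x_k\to r-1$ uniformly in $k$, the left side becomes at least $(1-o(1))B_*\sqrt{r-1}\,qL/\log r$. Now $(\sqrt r-1)/\sqrt{r-1}=\sqrt{c_{\gamma'}}$, so \eqref{eq:eta} gives the first of the bounds
\begin{equation}\label{eq:weak}
B_*\le(1-3\eta)Q,\qquad Q\ge\sqrt a\,L\sqrt M .
\end{equation}
The second follows from $\ip\nu\lambda\ge\lambda_M\sqrt M\ge L^2\sqrt M$.

\emph{Step 3: filling the weak range with false discoveries.}
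Work in the power-law block that attains $B_*$. Write its set $F_k$ as $F=\{T+1,\dots,R_0\}$, and put $W=\{1,\dots,R_0\}$ and $D=\{R_0+1,\dots,M\}$. Define $g^0$ to be zero outside this block, and inside it let
\[
g^0_i=\lambda_i\ \ (i\le T),\qquad
g^0_i=B_*/\sqrt{|F|}\ \ (i\in F),\qquad
g^0_i=(1-\eta)\lambda_i\ \ (i\in D).
\]
Then $\ip f{g^0}=B_*$. Since $\sum_{i\in F}\nu_i\lambda_i\le\nu_{T+1}\sqrt{|F|}\,B_*=O(B_*)$, we also have $\delta\ip e{g^0}\ge(1-\eta)Q-o(B_*)$.

Let $h^0=G^{-1}g^0$. It is constant on $F$, because $h^0=g^0-\Delta h^0$. By \eqref{eq:weak},
\[
(1-\delta^2)\ip f{h^0}=\ip f{g^0}-\delta\ip e{g^0}\le-\eta Q .
\]
So $h^0=-\tau$ on $F$, where $\tau\sqrt{|F|}\ge\eta Q$. Set
\[
b^0=\tau\mathbf 1_W,\qquad\beta=b^0+h^0 .
\]
This $\beta$ vanishes on $F$ and outside the block. The vector $g^0_W$ is an average of permutations of $(\lambda_1,\dots,\lambda_{R_0})$. Hence it is a subgradient at $b^0$ of the restriction of $J_\lambda$ to $W$.

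Let $\tilde b$ minimize \eqref{eq:slope} among vectors supported on $W$. Put $d=\tilde b-b^0$ and $\tilde g=X^T(y-X\tilde b)=g^0+z-Gd$. Monotonicity of the subdifferential gives $\ip{z-Gd}d\ge0$, so $\|d\|\le4\sqrt{LR_0}$ by (i). This has two consequences.

First, by \eqref{eq:weak}, $\tilde b$ vanishes on at most $\|d\|^2/\tau^2=O(|F|/L)$ coordinates of $F$. Its FDP is therefore at least $(1-o(1))|F|/R_0=\gamma'-o(1)>\gamma$.

Second, for $i\in D$ we have $(Gd)_i=\delta e_i\ip fd$ and $e_i\le\nu_i\le1/(2\sqrt{R_0})$. Thus $|\tilde g_i|\le(1-\eta)\lambda_i+3\sqrt L\le\lambda_i$. Outside the block, $|\tilde g_j|=|z_j|\le\lambda_N$. By Lemma~\ref{lem:kkt}, $\tilde b$ solves the full problem for the sequence $\lambda'_i=\lambda_{\min\{i,N\}}$.

Finally, let $b$ be the solution for $\lambda$ itself. If $R>N$, then $\FDP\ge1-M/N>\gamma$. If $R\le N$, then $J_{\lambda'}\ge J_\lambda$ with equality at $b$, so $b$ is also a solution for $\lambda'$. As $G$ is positive definite, $b=\tilde b$, and again $\FDP>\gamma$.
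\end{proof}

\begin{corollary}\label{cor}
Let $\ell=1$, and let $\mathcal X_m$ be the class of designs with $m$ unit-norm columns and $\|G-I\|\le\delta_m$. If $\frac14\delta_m^2\log m\to a\in[0,\infty]$, then
\[
\inf_\lambda\ \sup_{X\in\mathcal X_m}\ \sup_\beta\ \FDR\ \longrightarrow\
\begin{cases}4a/(1+a)^2,&a\le1,\\ 1,&a>1.\end{cases}
\]
The limit is the same if $\lambda$ may depend on $X$.
\end{corollary}

\begin{proof}
If $\gamma\in(0,1)$ satisfies $c_\gamma>a$, then Theorem~\ref{th:up} with $\alpha=1/m$ gives $\FDR\le\gamma+1/m$ on all of $\mathcal X_m$ for large $m$. If $c_\gamma<a$, apply Theorem~\ref{th:low} with a constant in $(c_\gamma,a)$. It gives one design in $\mathcal X_m$ on which every sequence has worst-case FDR at least $\gamma-o(1)$. For $a\le1$, the equation $c_\gamma=a$ is solved by $\gamma=4a/(1+a)^2$.
\end{proof}

\begin{remark}
In particular, there are designs whose condition number tends to one and on which the worst-case FDR of every SLOPE sequence tends to one.
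\end{remark}

\subsection{Gaussian Design}

Now let $\ell=1$, and let $X$ have i.i.d.\ $N(0,1/n)$ entries, independent of $\epsilon$. This is the model behind the heuristic correction in \cite{source}.

For a fixed set $E$ of $j\le n$ columns, the singular values of $X_E$ lie within $(\sqrt j+t)/\sqrt n$ of one, with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Take $t^2=4jL$ and use a union bound. With probability at least $1-4/m$,
\begin{equation}\label{eq:rip}
\|\Delta_{EE}\|\le\kappa\sqrt{|E|}\quad\text{whenever }|E|L\le n,\qquad\text{where }\kappa=15\sqrt{L/n}.
\end{equation}
Given \eqref{eq:rip} and $\kappa\le1$, with conditional probability at least $1-2/m$ we have
\begin{equation}\label{eq:zinf}
\|z\|_\infty\le3\sqrt L .
\end{equation}

\begin{theorem}\label{th:gup}
For each $\gamma\in(0,1)$ there are constants $C,C'$, depending only on $\gamma$, with the following property. Let $2\le s\le m$ and $n\ge CsL\sqrt{\log s}$. Put
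\[
K=2\Big\lceil\frac s{1-\gamma}\Big\rceil,\qquad A=12\sqrt L,\qquad B=\frac{10\kappa AK}{\sqrt{c_\gamma}},\qquad\lambda_i=A+B\nu_i .
\]
If \eqref{eq:rip} and \eqref{eq:zinf} hold, then for every $s$-sparse $\beta$ the solution is unique and has $\FDP\le\gamma$. It misses at most $C's^2L/n$ of the coordinates with $|\beta_j|\ge3A$. In particular, with probability at least $1-4/m$ over $X$,
\[
\sup_{\|\beta\|_0\le s}\Prob_\beta(\FDP>\gamma\mid X)\le2/m .
\]
\end{theorem}

\begin{proof}
Choose $C$ so large that $\kappa\sqrt K\le\sqrt{c_\gamma}/30$ and $\kappa^2K\sqrt{1+\log K}\le\sqrt{c_\gamma}/100$. Then \eqref{eq:rip} applies to all sets of size at most $2K$. With $U=2A\sqrt K+B\sqrt{1+\log K}$, we have
\begin{equation}\label{eq:small}
B\le A\sqrt K/3,\qquad\kappa U\le A/6 .
\end{equation}
Let $S$ be the support of $\beta$.

\emph{Step 1: small submodels.}
Let $W\supset S$ with $|W|\le K$, and let $b$ minimize \eqref{eq:slope} among vectors supported on $W$. We claim that
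\begin{equation}\label{eq:cross}
\|(\Delta h)_E\|\le\tfrac14A\sqrt v+B\sqrt{c_\gamma}\qquad\text{for every set $E$ of size }1\le v\le K .
\end{equation}
Let $x$ equal $g-z$ on $W$ and zero elsewhere. By Lemma~\ref{lem:kkt} for the submodel, $|x|_{(j)}\le\Lambda_j/j+A/4\le2A+B/\sqrt j$. So $\|x\|\le U$ and $\|h\|\le2U$. Moreover $x-h$ is the restriction of $\Delta h$ to $W$, so $\|x-h\|\le2\kappa\sqrt K\,U$. Hence $\|(\Delta(x-h))_E\|\le3\kappa^2KU$.

Split $x$ into its $v$ largest entries and the entries with ranks in $(j,2j]$, for those $j\in\{v,2v,4v,\dots\}$ that are less than $K$. By \eqref{eq:rip},
\[
\|(\Delta x)_E\|\le\kappa\sqrt{2v}\,U+\sum_j\kappa\sqrt{2j}\,\big(2A\sqrt j+B\big)\le\kappa\sqrt{2v}\,U+6\kappa\big(AK+B\sqrt K\big).
\]
By \eqref{eq:small}, the two bounds add up to at most $\frac14A\sqrt v+10\kappa AK$. This proves \eqref{eq:cross}.

Let $F$ be the set of false selections of $b$, and suppose that $V=|F|>\gamma R$. On $F$ we have $|g_j|\le|w_j|=|z_j+(\Delta h)_j|$. Lemma~\ref{lem:kkt}(b), \eqref{eq:block} and \eqref{eq:cross} then give
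\[
AV+B\sqrt{c_\gamma V}\le\sum_{j\in F}|g_j|\le\tfrac12AV+B\sqrt{c_\gamma V},
\]
which is impossible. Hence $V\le\gamma R$, and $|S\cup\hat S|\le s/(1-\gamma)\le K/2$.

\emph{Step 2: the full problem.}
If $m\le K$, Step 1 applies to the full problem, whose solution is unique by \eqref{eq:rip}. Otherwise let $b$ minimize \eqref{eq:slope} subject to $|S\cup\hat S|\le K$. Then $b$ is optimal in every submodel $W\supset S\cup\hat S$ of size $K$. By Step 1, $|S\cup\hat S|\le K/2$.

Form $W$ by adding to $S\cup\hat S$ the set $E$ of the $K-|S\cup\hat S|$ other coordinates with the largest $|g_j|$. Then $|E|\ge K/2$, and $g_j=z_j+(\Delta h)_j$ on $E$. By \eqref{eq:cross} and \eqref{eq:small},
\[
\max_{j\notin W}|g_j|\le\min_{j\in E}|g_j|\le\tfrac12A+B\sqrt{2/K}\le A<\lambda_m .
\]
By Lemma~\ref{lem:kkt}, $b$ solves the full problem. All solutions share the same $Xb$, and hence the same $g$. By Lemma~\ref{lem:kkt}(b) they are all supported on $W$. Since $X_W$ is injective, the solution is unique.

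\emph{Step 3: power.}
Suppose that $v\ge1$ unselected coordinates have $|\beta_j|\ge3A$. On them, $\beta_j=g_j-z_j-(\Delta h)_j$. Summing and using \eqref{eq:cross} gives
\[
3Av\le\Lambda_v+\tfrac12Av+B\sqrt v=\tfrac32Av+2B\sqrt v .
\]
Thus $v\le2B^2/A^2\le C's^2L/n$.
\end{proof}

\begin{remark}
The number of strong signals missed is $O(s/\sqrt{\log s})$. So if all $s$ signals exceed $3A$ in magnitude and $s\to\infty$, the proportion selected tends to one. The first weight has order $\sqrt L+sL/\sqrt n$, so an isolated signal may have to be much stronger to be selected. Part (ii) of the next theorem shows that such large leading weights are unavoidable.
\end{remark}

We say that a class of sequences \emph{fails} if
\[
\inf_\lambda\ \sup_{\|\beta\|_0\le s}\Prob_\beta(\text{every solution has }\FDP>\gamma\mid X)\longrightarrow1\quad\text{in probability},
\]
where the infimum runs over the class. This covers sequences chosen after seeing $X$.

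\begin{theorem}\label{th:glow}
Fix $\gamma,\theta\in(0,1)$. There is $c>0$ such that the following holds as $m,s\to\infty$ with $s\le m^\theta$.
\begin{itemize}
\item[(i)] If $n/L\to\infty$ and $n\le csL\sqrt{\log s}$, the class of all sequences fails.
\item[(ii)] Let $sL/n\to0$ and $n\le m^2$. Then the class of sequences with
\[
\Lambda_v<c\big(v\sqrt L+sL\sqrt{v/n}\big)\quad\text{for some }v\le s
\]
fails. Thus the first $s$ partial sums of the sequence in Theorem~\ref{th:gup} are minimal up to a constant factor.
\end{itemize}
\end{theorem}

\begin{proof}
Assume first that $sL/n\to0$ and $n\le m^2$, so that $\kappa\sqrt s\to0$. For suitable $c_1,c_2>0$ depending on $\gamma$ and $\theta$, consider the conditions
\begin{align}
\lambda_s&\ge c_1\sqrt L\quad\text{and}\quad\lambda_s^2\ge c_1^2\,\frac Ln\sum_{i\le s}\lambda_i^2,\label{eq:N1}\\
\Lambda_v&\ge c_2\,\lambda_s\,s\sqrt{vL/n}\quad\text{for all }v\le s.\label{eq:N2}
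\end{align}
We construct an event for $(X,\epsilon)$, not depending on $\lambda$, whose probability tends to one. For each $\lambda$ that violates one of these conditions, we give an $s$-sparse $\beta$, depending only on $(X,\lambda)$, for which every solution has $\FDP>\gamma$ on the event. The conditional probability of the event given $X$ tends to one in probability. So the class of such $\lambda$ fails.

The event consists of \eqref{eq:rip}, \eqref{eq:zinf}, the bound $|\,\|\epsilon\|^2/n-1|\le n^{-1/3}$, and properties (E1)--(E4) below. Put $c_0=\sqrt{1-\theta}/2$ and $K=\lceil s/(1-\gamma)\rceil$.

\emph{Step 1: strong signals force \eqref{eq:N1}.}
With probability tending to one:
\begin{itemize}
\item[(E1)] For every set $E$ with $|E|\le K$ and every $u\in\mathrm{span}(\epsilon,X_E)$, some $j\notin E$ has $|X_j^Tu|\ge c_0\sqrt{L/n}\,\|u\|$.
\end{itemize}
To see this, fix $E$, condition on $(\epsilon,X_E)$, and take a $1/m$-net of the unit sphere of the span with at most $(3m)^{K+1}$ points. For a net point $u$, the variables $\sqrt nX_j^Tu$, $j\notin E$, are i.i.d.\ standard normal. They all stay below $2c_0\sqrt L$ with probability at most $\exp(-m^{(1+\theta)/2-o(1)})$. There are at most $\exp(m^{\theta+o(1)})$ pairs $(E,u)$, so a union bound applies. Passing from the net to the sphere costs at most $2/m=o(\sqrt{L/n})$.

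Let $S=\{1,\dots,s\}$. Put $\beta_i=(s+1-i)\Gamma$ on $S$ and $\beta_i=0$ elsewhere, where $\Gamma>4\|\lambda\|+12\sqrt{KL}$. Suppose that a solution has $\FDP\le\gamma$. Then $W=S\cup\hat S$ has at most $K$ elements, and $\|h\|\le2\|g_W-z_W\|<\Gamma/2$. Hence $|b_1|>\dots>|b_s|>|b_j|$ for all $j>s$. So $S\subset\hat S$, and Lemma~\ref{lem:kkt}(a) gives $|g_i|=\lambda_i$ on $S$.

The residual $u=y-Xb$ lies in $\epsilon+\mathrm{span}(X_{\hat S})$. By \eqref{eq:rip} and \eqref{eq:zinf},
\[
\|u\|^2\ge\|\epsilon\|^2-2\|z_{\hat S}\|^2\ge n/2,\qquad2\|u\|^2\ge\|X_S^Tu\|^2=\sum_{i\le s}\lambda_i^2 .
\]
Lemma~\ref{lem:kkt}(c) and (E1) give $\lambda_s\ge\lambda_{R+1}\ge c_0\sqrt{L/n}\,\|u\|$. This is \eqref{eq:N1} with $c_1=c_0/2$.

\emph{Step 2: choosing weak signals.}
Let $s'=\lfloor(1-\gamma)s\rfloor$. Among the columns after the first $s$, set aside a pool $O$ of $\lfloor m/3\rfloor$ columns and $s'$ further disjoint batches of $\lfloor m/(3s')\rfloor$ columns. For each power of two $v\le s$, let $F=\{1,\dots,v\}$ and $f=X\mathbf 1_F/\|X\mathbf 1_F\|$. From each batch pick the column with the largest $X_j^Tf$, and let $D$ be the set of the $s'$ picks. With probability tending to one, uniformly in $v$:
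\begin{itemize}
\item[(E2)] $X_j^Tf\ge c_0\sqrt{L/n}$ for $j\in D$, and $|X_j^Tf|\le3\sqrt{L/n}$ for $j>s$.
\item[(E3)] $\max_{j\in D\cup O}|(\Delta\mathbf 1_D)_j|=o(1)$.
\item[(E4)] For $i\le s'$, the $i$th largest $|z_j|$ over $D$ is at most $\sqrt{2\log(s/i)}+o(\sqrt L)$. For $i\le2s$, the $i$th largest over $O$ is at least $\sqrt{2\log(m/i)}-o(\sqrt L)$.
\end{itemize}
Property (E2) follows from Gaussian tail bounds, since each batch has at least $m^{1-\theta}/4$ columns.

For (E3), write $X_j=a_jf+Y_j$ with $Y_j\perp f$. Given $f$ and all $a_j$, which determine $D$, the $Y_j$ for $j>s$ are i.i.d.\ $N(0,(I-ff^T)/n)$. We have
\[
(\Delta\mathbf 1_D)_j=(\|X_j\|^2-1)\mathbf 1\{j\in D\}+a_j\sum_{i\in D\setminus\{j\}}a_i+Y_j^T\sum_{i\in D\setminus\{j\}}Y_i .
\]
The first two terms are at most $\kappa$ and $9sL/n$ in absolute value. Except with probability $2m^{-9/2}$, the third is at most $3\sqrt{L/n}\,\|\sum_iY_i\|$ in absolute value, and $\|\sum_iY_i\|\le\sqrt{2s}$ by \eqref{eq:rip}. A union bound gives (E3).

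For (E4), first condition on $X$. Each $z_j$ is centered normal with variance at most $1+\kappa$. By Markov's inequality, the $i$th largest $|z_j|$ over $D$ exceeds $\sqrt{1+\kappa}\,(\sqrt{2\log(s/i)}+L^{1/4})$ with probability at most $2e^{-\sqrt L/2}$. Take a union bound over the $O(L^2)$ pairs of powers of two $(v,i)$. The other values of $i$ cost an additive $O(1)$.

Next condition on $\epsilon$. The variables $\sqrt n\,z_j/\|\epsilon\|$, $j\in O$, are i.i.d.\ standard normal. The expected number of them above $\sqrt{2\log(m/i)}-L^{1/4}$ is at least $ie^{\sqrt L}$ for large $m$. Chernoff's bound, summed over $i\le2s$, completes the proof of (E4).

\emph{Step 3: weak signals force \eqref{eq:N2}.}
We may assume \eqref{eq:N1}. Fix a power of two $v\le s$, and let
\[
\beta=\eta\lambda_s\mathbf 1_D,\qquad\eta=(1-\sqrt\theta)/2 .
\]
Suppose that a solution $b$ has $\FDP\le\gamma$. We claim that $b=0$.

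If not, then $1\le R\le s'/(1-\gamma)\le s$, and $t:=\lambda_R\ge\lambda_s\ge c_1\sqrt L$. From $\ip gb\ge0$ and \eqref{eq:rip} we get $\|b\|\le2\|(z+G\beta)_{\hat S}\|=O(t\sqrt s)$. Hence $\|(\Delta b)_E\|\le\kappa\sqrt{2R}\,\|b\|=o(t\sqrt R)$ whenever $|E|\le R$. Combine this with (E3) and \eqref{eq:gw}. Every $E\subset D\cup O$ with $(1-\gamma)R/2\le|E|\le R$ then contains an index $j$ with
\begin{equation}\label{eq:onej}
w_j=\beta_j+z_j+o(t).
\end{equation}

At least $(1-\gamma)R$ coordinates of $D$ are selected. Apply \eqref{eq:onej} to the half of them, rounded up, with the smallest $|z_j|$. By (E4) and Lemma~\ref{lem:kkt}(c),
\[
t\le\eta t+\sqrt{2\log(s/R)}+o(t).
\]
Among the $2R$ coordinates of $O$ with the largest $|z_j|$, at least $R$ are unselected. Applying \eqref{eq:onej} to $R$ of these gives
\[
t\ge\sqrt{2\log(m/R)}-o(t).
\]
Since $\log(s/R)\le\theta\log(m/R)$, we obtain $t\le(\eta+\sqrt\theta+o(1))t$. This contradiction proves the claim.

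As $b=0$, we have $g=X^Ty$. By Lemma~\ref{lem:kkt}, \eqref{eq:rip}, \eqref{eq:zinf} and (E2),
\[
\Lambda_v\ge\sum_{j\in F}X_j^Ty\ge\sqrt{v/2}\;\eta\lambda_s\,s'c_0\sqrt{L/n}-3v\sqrt L .
\]
Also $3v\sqrt L\le3\Lambda_v/c_1$. This proves \eqref{eq:N2} for powers of two. Monotonicity of $\Lambda_v$ extends it to all $v\le s$, at the cost of a factor $\sqrt2$.

\emph{Step 4: conclusion.}
Conditions \eqref{eq:N1} and \eqref{eq:N2} imply $\Lambda_v\ge c_1v\sqrt L$ and $\Lambda_v\ge c_1c_2sL\sqrt{v/n}$ for all $v\le s$. This proves (ii).

By Hardy's inequality, the same conditions imply
\[
c_2^2\lambda_s^2\,\frac{s^2L}n\log s\le\sum_{v\le s}\Big(\frac{\Lambda_v}v\Big)^2\le4\sum_{i\le s}\lambda_i^2\le\frac{4n\lambda_s^2}{c_1^2L}.
\]
Since $\lambda_s>0$, they cannot both hold unless $n\ge\frac12c_1c_2\,sL\sqrt{\log s}$. Take $c<c_1c_2/2$. Under the hypotheses of (i), replace $s$ by the least integer $\tilde s$ with $n\le c\tilde sL\sqrt{\log\tilde s}$. Then $\tilde s\le s$, so the class of coefficient vectors only shrinks. Moreover $\tilde s\to\infty$, $\tilde sL/n\to0$ and $n\le m^2$. The argument above applies to $\tilde s$ and proves (i).
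\end{proof}

\begin{remark}
Order $s\log(m/s)$ observations suffice for SLOPE to estimate all $s$-sparse vectors at the minimax rate \cite{blt}. In the regime of Theorem~\ref{th:glow}, uniform FDP control costs a further factor $\sqrt{\log s}$. Since $\gamma\Prob(\FDP>\gamma)\le\FDR\le\gamma+\Prob(\FDP>\gamma)$, the same order is necessary and sufficient for uniform FDR control at any fixed level in $(0,1)$.
\end{remark}

\section{Comparison with the Stepdown Sequence}

The F-SLOPE weights of \cite{source} are
\[
\lambda_{\FDP}(i)=\Phi^{-1}\Big(1-\frac{k_i\alpha}{2(m+k_i-i)}\Big),\qquad k_i=\lfloor\gamma i\rfloor+1 .
\]
Since $k_i\le i$, we have $k_i/(m+k_i-i)\le i/m$. For fixed $\alpha$ and large $m$, these weights therefore satisfy
\begin{equation}\label{eq:std}
\Phi^{-1}\Big(1-\frac{i\alpha}{2m}\Big)\le\lambda_i\le C_0\sqrt L\qquad(1\le i\le m)
\end{equation}
with $C_0=2$. So do the BH weights and the Bonferroni Lasso. So does any non-increasing sequence obtained from these by inflating the weights after the first, which is how the Gaussian and Monte Carlo corrections act.

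\begin{proposition}\label{prop}
Fix $\alpha,\gamma,\theta\in(0,1)$ and $C_0\ge2$, let $\ell=1$, and let $m\to\infty$.
\begin{itemize}
\item[(i)] There are a design with unit-norm columns and $\|G-I\|=L^3/\sqrt m$, and a vector $\beta$, such that $\Prob(\FDP=1)\to1$ for every sequence satisfying \eqref{eq:std}.
\item[(ii)] Under the Gaussian design with $s\le m^\theta$, $sL/n\to0$ and $n/(s^2L)\to0$, the class \eqref{eq:std} fails.
\end{itemize}
\end{proposition}

\begin{proof}
Part (ii) is Theorem~\ref{th:glow}(ii) with $v=1$.

For (i), put $\delta=L^3/\sqrt m$ and $X=(I+\delta(ef^T+fe^T))^{1/2}$. Here $f$ is the first coordinate vector, and $e=\mathbf 1_D/\sqrt{|D|}$ for a set $D\not\ni1$ of size $\lfloor m/L\rfloor$. Let $\beta=\mathbf 1_D/L$. Each statement below holds with probability tending to one.

We have $(X^Ty)_1=(1+o(1))L^{3/2}>\lambda_1$, so $R\ge1$. The argument for \eqref{eq:flat} gives $|w_j-\epsilon_j|\le1/L+4\delta\le2/L$ for all $j\ne1$. Let $U_j=p(|\epsilon_j|)$, which are i.i.d.\ uniform, and let $\alpha'=(1+\alpha)/2$. By \eqref{eq:std} and Lemma~\ref{lem:kkt}(c), each selected $j\ne1$ has $U_j\le(1+o(1))\alpha R/m\le\alpha'R/m$.

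For fixed $r$, the probability that at least $r-1$ of the $U_j$ are at most $\alpha'r/m$ is exponentially small in $r$, by Chernoff's bound. Summing over $r\ge\sqrt L$ shows that $R<\sqrt L$. Finally, $\min_{j\in D}U_j>\sqrt L/m$, except with probability at most $L^{-1/2}$. So no coordinate of $D$ is selected, and $\FDP=1$.
\end{proof}

\section{Conclusion}

For sequences that do not depend on the response, the orthogonality behind uniform FDP control by SLOPE can be relaxed to an operator-norm radius of $(2+o(1))\sqrt{c_\gamma/\log m}$, and no further. Power-law weights attain this radius, while the stepdown weights fail at a polynomially smaller one. Conditionally on a Gaussian design, with fixed $\gamma$, $s\le m^\theta$ and $n/\log m\to\infty$, weights of the same shape attain the optimal sample size order $s\log m\sqrt{\log s}$. We have not determined the constant in this last threshold, and our sequences need an upper bound on $\delta$ or on $s$. The lower bounds do not cover weights tuned on the response, or procedures that threshold the SLOPE estimate afterwards.

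\end{document}
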